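# Confidence Intervals for the Generalization Error without Asymptotic Normality, and the Resampling Size They Require

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on the generalization error is usually reduced to estimating the variance of a cross validation (CV) estimator that is presumed normal. We show that neither a variance estimate nor normality is needed. Let any CV score be computed on $J$ random subsamples, each holding a fraction $\theta$ of the data. We prove that, among all scores with no influential observation, the sample mean is asymptotically least favorable for the spread of resampling frequencies. As a result, the range of $J$ half-sample scores covers the median score with limiting probability at least $1-2/(J+1)$. For every $\theta$ we find the exact resampling size that a one-sided confidence statement of this kind requires. Under uniform integrability, two weighted averages of the ordered scores form a valid interval for the generalization error itself. The score need not be approximately linear or have a limit law. For categorical data with expected cell counts of at least $8\log n$, the influence condition holds for every learning algorithm.

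## 1 Introduction

A learning algorithm is often trained and judged on one data set of moderate size. Its generalization error, the expected loss on a new case averaged over training sets, is then estimated by cross validation. A scientific conclusion, such as that one algorithm predicts better than another, also needs a confidence interval.

Afendras and Markatou (2015) approached this problem through the design of the estimator. They asked how large the training set should be and how many random splits $J$ should be drawn, and they took the variance as their criterion. For the sample mean under a $q$-class loss, and for linear regression, they found that half of the data should be used for training.

A variance gives an exact interval only if it can be estimated and the estimator is close to normal. Both requirements are doubtful for algorithms that select models or work in high dimension. Normality already fails in the simplest comparison of two algorithms with equal generalization errors (Example 1). We therefore ask whether the variation among splits of one data set can be trusted when the form of the sampling distribution is unknown.

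Some condition is unavoidable, because an algorithm may react strongly to a rare observation that the sample happens not to contain. We show that influential observations are the only obstacle to inference on the median score. For the mean, a tail condition is needed as well. When no observation is influential, we obtain the following asymptotic results.

- The smallest and largest of 39 half-sample scores form a 95% interval for the median score. So do the 2.49% and 97.51% percentiles of many such scores. In regular problems the latter interval is only 0.1% longer than the full-sample normal interval.
- With subsamples of fraction $\theta$, a one-sided level $\alpha$ requires $\alpha^{-\theta/(1-\theta)+o(1)}$ splits. We determine the exact number.
- An explicit weighted average of the ordered scores is a confidence bound for the generalization error.

The proofs combine two inequalities. The randomness of the split bounds from above how strongly a resampling frequency can depend on the data. The independence of the data converts this bound into concentration. The sample mean is asymptotically extremal in both steps, so no constant is lost.

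Section 2 reviews earlier work and fixes notation. Section 3 gives the comparison theorem and the rule for $J$. Section 4 treats the generalization error, and Section 5 gives recommendations. The longer proofs are in the appendices.

## 2 Relevant work and notation

Nadeau and Bengio (2003) and Markatou et al. (2005) proposed variance estimators for random CV. Bengio and Grandvalet (2004) showed that the variance of $k$-fold CV has no universally unbiased estimator. Recent second-moment analyses include Nachum et al. (2025), O'Connell and Speiser (2026), and the sharp bounds over all learners in arXiv:2612.41595 and arXiv:2612.42377.

Austern and Zhou (2025) and Bayle et al. (2020) proved central limit theorems under stability conditions. The latter centre CV at the average error of the fitted rules, which is a random target. Bayle et al. (2025) showed that the stability needed to compare two algorithms can fail in simple cases. Our targets are non-random. For such targets, Luo and Barber (2024) showed that assumption-free tests have little power unless the sample is many times larger than the training set.

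Subsample values were used as confidence limits by Hartigan (1969). Their asymptotic theory for subsamples of proportional size rests on joint normality or approximate linearity (Hartigan 1975; Wu 1990). Politis and Romano (1994) allow other limit laws, but need a vanishing subsample fraction and a limit law shared by the two sample sizes. Kuchibhotla et al. (2024) need only a bound on median bias, but use disjoint subsamples. Six of these are needed for a range to reach 95%. Our subsamples overlap and may hold any fixed fraction of the data.

The closest mathematical result is the "It Ain't Over Till It's Over" theorem of Mossel et al. (2010); see also Eldan et al. (2023). It gives tail estimates, with the exponent that appears in our rule for $J$, for smoothed low-influence functions on finite product spaces. We need a comparison of whole distributions, with exact constants, on arbitrary sample spaces. The Gaussian prototypes of our two inequalities are due to Bakry and Ledoux (1996) and Bobkov (1997). Appendix A credits the other ingredients.

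We now set the notation. The observations $Z_1,\dots,Z_n$ are independent with common law $F$. Fix $1\le m<n$ and put
$$\theta=m/n,\qquad \ell=\sqrt{\theta/(1-\theta)}.$$
Constants $C$ depend only on $\theta$ unless marked otherwise. In limits, $\theta$ is fixed and $n\to\infty$, while $F$, the algorithm and the loss may change with $n$.

The standard normal distribution function and density are $\Phi$ and $\varphi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The variables $G,G'$ are independent standard normals, independent of the data. We write $W_1$ for the Wasserstein distance between laws, which is the $L^1$ distance between their quantile functions.

A *score* is a real statistic $T=T(Z_1,\dots,Z_m;\omega)$, where $\omega$ is an independent random seed. The main example is a hold-out, $k$-fold or leave-one-out estimate computed within the $m$ observations, with training size $n_1<m$. Then
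$$\mu=\mathbb E T$$
is the generalization error $\mu^{(n_1)}$. The difference between the estimates for two algorithms is also a score. We let $\nu$ denote any median of $T$.

Independently for $j=1,\dots,J$, draw an ordered subsample of size $m$ without replacement and a new seed, and compute the score $T_j$. The ordered scores are $T_{(1)}\le\dots\le T_{(J)}$.

A *kernel* is a symmetric measurable function $f$ of $m$ observations with values in $[0,1]$. Let $S$ be a uniform subset of $\{1,\dots,n\}$ of size $m$, and let $\mathbb E_S$ average over $S$ with the data fixed. Define
$$U=\mathbb E_S f(Z_S),\qquad U_{(i)}=\mathbb E_S[f(Z_S)\mid i\notin S],\qquad D_i=U-U_{(i)},\qquad \Delta=\max_i|D_i|.$$
Note that $U_{(i)}$ does not depend on $Z_i$.

Let $f_t$ be the kernel giving the probability of $\{T\le t\}$ over the seed and a random ordering of its arguments. Given the data, the events $\{T_j\le t\}$ are independent, and their common probability is the $U$ of $f_t$.

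**Definition 1.** The *influence* of a kernel is $\iota(f)=\mathbb E\Delta$. The influence of a score at $t$, written $\iota(t)$, is the larger of the influences of the kernels of $\{T\le t\}$ and $\{T\ge t\}$.

Thus $\iota(t)$ is the expected largest change in a resampling frequency caused by deleting one observation. A single fit may be very unstable while $\iota(t)$ is small, since $U$ averages over subsamples and seeds.

## 3 The resampling size $J$

We begin with two ways to bound the influence. A superscript $(i)$ means that $Z_i$ is replaced by one further independent observation $Z'$, with the seed unchanged. Put
$$M=\max_{i\le m}|T-T^{(i)}|.$$

**Proposition 1.**

(a) For every kernel, $\iota(f)\le \mathbb E\max_{i\le m}|f-f^{(i)}|$. In particular, $\iota(t)\le\mathbb P(|T-t|\le M)$.

(b) If $F$ is discrete and every atom has mass at least $p_0$, then every kernel satisfies
$$\iota(f)\le \ell\sqrt{2/(np_0)}+p_0^{-1}e^{-np_0/8}.$$
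This tends to zero if $np_0\ge 8\log n$.

*Proof.* (a) Let $k$ be uniform on $S^c$. Given $i\in S$, the set $(S\setminus\{i\})\cup\{k\}$ is uniform among the $m$-sets that omit $i$. Hence
$$D_i=\mathbb E_{S,k}\big[\mathbf 1\{i\in S\}\{f(Z_S)-f(Z_{(S\setminus\{i\})\cup\{k\}})\}\big].$$
Move the maximum over $i$ inside and take expectations. For the second claim, replacing one observation can change $\mathbf 1\{T\le t\}$ or $\mathbf 1\{T\ge t\}$ only if $|T-t|\le M$.

(b) Equal observations have equal $D_i$, and $\sum_iD_i^2\le\ell^2$ by Lemma 1 of Appendix A. So $\Delta\le\ell\sqrt{2/(np_0)}$ if every atom occurs at least $np_0/2$ times. By Chernoff's bound, this condition fails with probability at most $p_0^{-1}e^{-np_0/8}$. Always $\Delta\le1$. ∎

When $T$ is a sample mean, $\Phi^{-1}(U)$ is approximately a constant plus $\ell G$. Our central result says that for any other score it is approximately a contraction of this variable.

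**Theorem 1.** Let $F$ be any distribution and $f$ any kernel with $0<\mathbb Ef<1$. There is a nondecreasing $\ell$-Lipschitz function $\psi:\mathbb R\to\mathbb R$ such that
$$\mathbb E\,\Phi(\psi(G))=\mathbb Ef\qquad\text{and}\qquad W_1\big(U,\Phi(\psi(G))\big)\le C\,\iota(f)^{1/10}.$$

*Proof.* See Appendix B. ∎

The constant does not depend on $n$, on the dimension of the data, or on the algorithm.

### 3.1 The range and percentile intervals

Define
$$\pi_J(\theta)=\mathbb E\,[\Phi(\ell G)^J],\qquad H_c(v)=\mathbb E\,\Phi\big(\Phi^{-1}(v)+\ell\,(G+c)_+\big).\tag{1}$$
For each real $c$, the function $H_c$ is a continuous increasing bijection of $[0,1]$, and $H_c(v)\ge v$. For $0<v<1$ it is strictly increasing in $c$. Since $\Phi(G)$ is uniform,
$$\pi_J(1/2)=\frac1{J+1}.$$

**Theorem 2.**

(a) For every score, every $F$, and all $n$ and $J$,
$$\mathbb P\big(T_{(1)}\le\nu\le T_{(J)}\big)\ge1-2\pi_J(\theta)-CJ\,\iota(\nu)^{1/10}.$$

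(b) Fix $0<\alpha<1/2$ and $0<u<u_\alpha$, where $H_{z_\alpha}(u_\alpha)=1/2$. Put $r=\lceil uJ\rceil$. If $J\to\infty$ and $\iota(\nu)\to0$, then
$$\liminf\,\mathbb P\big(T_{(r)}\le\nu\le T_{(J+1-r)}\big)\ge1-2\alpha.$$

*Proof.* We treat the lower limits. The upper limits follow by changing $T$ to $-T$.

(a) We prove that, for any $t$ and any kernel $f\le f_t$ with $\mathbb Ef\ge1/2$,
$$\mathbb P(T_{(1)}>t)\le\pi_J(\theta)+CJ\,\iota(f)^{1/10}.\tag{2}$$
Taking $f=f_\nu$ then gives the claim.

The case $\mathbb Ef=1$ is trivial. Otherwise, put $q(v)=(1-v)^J$, which is decreasing, convex and $J$-Lipschitz. By Theorem 1,
$$\mathbb P(T_{(1)}>t)\le\mathbb Eq(U)\le\mathbb Eq(V)+CJ\,\iota(f)^{1/10},\qquad V=\Phi(\psi(G)).$$
Subtracting a positive constant from $\psi$ increases $\mathbb Eq(V)$, so we may suppose $\mathbb EV=1/2$.

The variable $V^*=\Phi(\ell G)$ has the same mean. Therefore the continuous nondecreasing function $\ell x-\psi(x)$ vanishes at some $x_0$. Put $v_0=\Phi(\ell x_0)$. Both $V^*-V$ and $q'(V)-q'(v_0)$ are nonnegative when $G\ge x_0$ and nonpositive when $G\le x_0$. By convexity and the equality of means,
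$$\mathbb Eq(V^*)-\mathbb Eq(V)\ge\mathbb E\big[\{q'(V)-q'(v_0)\}(V^*-V)\big]\ge0.$$
Finally, $\mathbb Eq(V^*)=\pi_J(\theta)$.

(b) Apply Theorem 1 to $f_\nu$, the case $\mathbb Ef_\nu=1$ again being trivial. Since $\psi(x)\le\psi(-z_\alpha)+\ell(x+z_\alpha)_+$,
$$1/2\le\mathbb EV\le H_{z_\alpha}\big(\Phi(\psi(-z_\alpha))\big).$$
Hence $\Phi(\psi(-z_\alpha))\ge u_\alpha$, and so $\mathbb P(V<u_\alpha)\le\alpha$.

Let $\widehat U$ be the fraction of scores that are at most $\nu$. Then $W_1(\widehat U,V)\le J^{-1/2}+C\iota(\nu)^{1/10}\to0$. By Markov's inequality in an optimal coupling,
$$\mathbb P(T_{(r)}>\nu)\le\mathbb P(\widehat U<u)\le\alpha+\frac{W_1(\widehat U,V)}{u_\alpha-u}.\qquad∎$$

**Remark 1.** For half-samples, $u_\alpha$ is very close to $\alpha$. For $d\ge0$,
$$H_{z_\alpha}\big(\Phi(-z_\alpha-d)\big)=\mathbb E\,\Phi\big(\max(G,-z_\alpha)-d\big)\le\Phi(-d/\sqrt2)+\alpha^2/2.$$
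The inequality holds because $\Phi(-z_\alpha-d)-\Phi(G-d)\le\alpha-\Phi(G)$ when $G<-z_\alpha$. Taking $\alpha=.025$ and $d=.0012$ gives $u_{.025}>.0249$.

### 3.2 The minimum resampling size

By (2), an asymptotic one-sided level $\alpha$ is reached with
$$J(\alpha,\theta)=\min\{J:\pi_J(\theta)\le\alpha\}\tag{3}$$
random splits. The next result shows that no other use of the scores can reduce this number.

**Theorem 3.** Fix $J$ and $\theta$. There is a sequence of classification problems with 0/1 loss and $\sup_t\iota(t)\to0$ in which the hold-out score has unique median 1, while
$$\mathbb P(T_1=\dots=T_J=0)\to\pi_J(\theta).$$
Consequently, if $J<J(\alpha,\theta)$, a function $B(T_1,\dots,T_J)$ that is an upper confidence bound of asymptotic level $\alpha$ for all such problems must have $B(0,\dots,0)\ge1$.

*Proof.* Let the covariate be a fair random sign and the label be 0. Train on the first $m-1$ observations and test on the last. The algorithm predicts 1 everywhere if the training covariates sum to at least $-1$, and 0 everywhere otherwise.

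The score is 1 with probability greater than $1/2$ and is otherwise 0. The influence tends to zero by Proposition 1(b).

Two training sets share $\theta^2n+o_P(n)$ indices. Apply the multivariate central limit theorem conditionally on the index sets. The $J$ standardized training sums converge to $\sqrt\theta\,G+\sqrt{1-\theta}\,G_j$, with independent standard normals $G_j$. These limits are all negative with probability $\pi_J(\theta)$. ∎

**Remark 2.** We have $\pi_J(\theta)=\mathbb P(\ell G\ge\max_{j\le J}G_j)$. The maximum is at most $\sqrt{2\log J}$ with probability tending to one. For fixed $\delta>0$, the probability that it is below $(1-\delta)\sqrt{2\log J}$ decays faster than any power of $J$. Thus $\pi_J(\theta)=J^{-1/\ell^2+o(1)}$, and
$$J(\alpha,\theta)=\alpha^{-\theta/(1-\theta)+o(1)}\qquad(\alpha\to0).$$
One half is therefore the largest fraction for which the cost grows at most linearly in $1/\alpha$.

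**Table 1.** The resampling size $J(.025,\theta)$, which gives a two-sided 95% range interval. The last two entries follow from $\pi_J(\theta)\ge\Phi(-x)\Phi(\ell x)^J$, with $x=1.8$ and $x=1.9$ respectively.

| $\theta$ | near 0 | .5 | .8 | .9 |
|---|---|---|---|---|
| $J$ | 6 | 39 | more than 2000 | more than $2\times10^7$ |

## 4 Confidence intervals for the generalization error

The mean of a skewed score can be far from its median, so percentiles alone need not cover $\mu$. We use the whole resampling distribution instead. Fix $0<\alpha<1/2$, and put
$$c=\sqrt2\,z_{\alpha^2}-z_\alpha,\qquad w_j=H_c\Big(\frac{J-j+1}J\Big)-H_c\Big(\frac{J-j}J\Big).$$
The weights are positive and sum to one. They are a mixture of the distortions of Wang (2000). Define
$$\widehat\mu^+=\sum_{j=1}^Jw_jT_{(j)},\qquad\widehat\mu^-=\sum_{j=1}^Jw_jT_{(J+1-j)}.\tag{4}$$

**Theorem 4.** Let $s_n=\mathbb E|T-\mu|\in(0,\infty)$. Suppose that

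(A) the variables $(T-\mu)/s_n$ are uniformly integrable, and

(B) $\int_{-K}^K\iota(\mu+s_nx)\,dx\to0$ for every $K$.

If $J\to\infty$, at any rate, then
$$\limsup\,\mathbb P(\widehat\mu^+<\mu)\le\alpha,\qquad\limsup\,\mathbb P(\widehat\mu^->\mu)\le\alpha.$$
Condition (B) holds whenever $M/s_n\to0$ in probability.

*Proof.* See Appendix B. ∎

The scale $s_n$ need not be known. Some tail condition such as (A) is needed for inference on any mean (Bahadur and Savage 1956).

Conditions (A) and (B) do not restrict the shape of the distribution. With standard normal data, the score $Q(\Phi(\sqrt m\,\overline Z))$ satisfies both whenever $Q$ is the quantile function of a nondegenerate integrable law.

The next result describes the lengths of the intervals.

**Proposition 2.** Let $p>1/(1-\theta)$.

(a) For every score, $\mathbb E|\widehat\mu^\pm-\mu|\le C_{p,\alpha,\theta}\|T-\mu\|_p$.

(b) Let $F$ be fixed and $J\to\infty$. Suppose that $T=\mu+m^{-1}\sum_{i\le m}h(Z_i)+o_P(n^{-1/2})$, where $\mathbb Eh=0$ and $\mathbb Eh^2=\sigma^2\in(0,\infty)$. Write $\overline h=n^{-1}\sum_{i\le n}h(Z_i)$. The percentile interval has endpoints
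$$\mu+\overline h\pm\frac{z_u}{\ell}\,\frac{\sigma}{\sqrt n}+o_P(n^{-1/2}).$$
If also $\sqrt n\,\|T-\mu\|_p$ is bounded, then
$$\widehat\mu^\pm=\mu+\overline h\pm\mathbb E(G+c)_+\frac{\sigma}{\sqrt n}+o_P(n^{-1/2}).$$

*Proof.* Let $\widehat Q$ be the empirical quantile function of the scores. Then $\widehat\mu^+=\int_0^1\widehat Q(v)w(v)\,dv$, where $w$ is the density of $\Phi(G+\ell(G'+c)_+)$.

The density of $G+\ell(G'+c)_+$ is at most the sum of the $N(0,1)$ and $N(\ell c,1+\ell^2)$ densities. Its ratio to $\varphi(x)$ is therefore at most $\exp\{\theta x^2/2+O(1+|x|)\}$. So $w\in L^{p'}$ for every $p'<1/\theta$, and Hölder's inequality gives (a).

For (b), use the finite population central limit theorem (Hájek 1960), as in Wu (1990). The empirical law of $\sqrt n(T_j-\mu-\overline h)$ converges weakly, in probability, to $N(0,\sigma^2/\ell^2)$. The remainder terms do not matter, because the expected fraction of them exceeding any fixed multiple of $n^{-1/2}$ tends to zero.

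The quantile functions then converge uniformly on compact subsets of $(0,1)$, which gives the first formula. Hölder's inequality controls the rest of the integral against $w$. Its limit is $(\sigma/\ell)\,\mathbb E[G+\ell(G'+c)_+]$, which gives the second formula. The lower limits are symmetric. ∎

At the 95% level with half-samples, the multipliers of $\sigma/\sqrt n$ are 1.962 for the percentile interval and about 2.61 for (4). The normal interval based on all $n$ observations has 1.960. For (4), the ratio to $z_\alpha$ tends to one as $\alpha\to0$.

### 4.1 The case of sample mean

Let the rule be the sample mean, the loss squared error, and the score $k$-fold CV within the subsample. If $Z$ has a finite fourth moment, the expansion in Proposition 2(b) holds with $h(z)=(z-\mathbb EZ)^2-\operatorname{Var}Z$. Here $\sigma^2/n$ is the limiting variance $\beta/n$ of Afendras and Markatou (2015). The percentile interval recovers it without a variance formula.

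**Example 1.** Compare the sample mean with the constant prediction 0. Let $Z_i=b/\sqrt n+\varepsilon_i$, where the errors have a fixed law with mean 0 and variance 1. Divide the subsample equally into training and test parts. The difference of the hold-out errors is
$$T=\overline Z_{\rm tr}^{\,2}-2\,\overline Z_{\rm tr}\overline Z_{\rm te},\qquad \mu=\frac1{n_1}-\frac{b^2}n.$$
The two generalization errors are equal when $b^2=n/n_1$.

For every fixed $b$, the variable $nT$ converges to a quadratic polynomial in two normal variables, so it is not asymptotically normal. It is uniformly integrable, because the squares of the normalized means are. Hence $s_n\asymp1/n$.

Since $\max_i|Z_i|=o_P(\sqrt n)$, one replacement changes either mean by $o_P(n^{-1/2})$, uniformly over the observation replaced. Thus $M=o_P(1/n)$, and Theorem 4 gives a valid test of equality.

### 4.2 The classification case

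Suppose that features and labels are categorical, and that each cell of positive probability has expected count at least $8\log n$. This allows as many as $n/(8\log n)$ cells. By Proposition 1(b), the error term in Theorem 2(a) tends to zero for fixed $J$, uniformly over **all** algorithms and losses. Condition (B) also holds for all of them. The algorithm may select variables, tune itself, or be discontinuous in the data.

For general data, a condition on influence cannot be omitted. The next example follows the rare-event argument of Luo and Barber (2024).

**Example 2.** Let the label be 0 and the covariate be Bernoulli$(\gamma)$. The algorithm predicts 1 everywhere if some training covariate equals 1, and predicts 0 otherwise.

If $(1-\gamma)^{n_1}=1/2$, the generalization error is $1/2$. With probability $2^{-n/n_1}$ all $n$ covariates are zero. This is the sample that is always seen when $\gamma=0$, where the generalization error is 0. Any method that excludes $1/2$ on this sample therefore errs with probability at least $2^{-n/n_1}$, which is $1/4$ at $n_1=n/2$.

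This failure is caused by a few observations. For the median, that is true of every failure, and the number of observations involved does not grow with $n$. We take a countable sample space to avoid questions of measurability.

**Proposition 3.** Let $T$ be any score and $F$ any distribution on a countable space. Let $T^+$ and $T^-$ be the supremum and infimum of $T$ over all replacements of at most $k\ge1$ observations, with the seed fixed. If $\nu^\pm$ are medians of $T^\pm$, then
$$\mathbb P\big(T_{(1)}>\nu^+\ \text{or}\ T_{(J)}<\nu^-\big)\le2\pi_J(\theta)+CJk^{-1/10}.$$

*Proof.* For each seed let $B_\omega=\{y:T^+(y;\omega)\le\nu^+\}$, and let $d$ be Hamming distance. Average $(1-d(y,B_\omega)/k)_+$ over seeds and orderings to obtain a kernel $f$.

Clearly $\mathbb Ef\ge1/2$. Also $f\le f_{\nu^+}$, because $d(y,B_\omega)<k$ implies $T(y;\omega)\le\nu^+$. One replacement changes $f$ by at most $1/k$, so $\iota(f)\le1/k$. Apply (2), and argue symmetrically for $\nu^-$. ∎

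## 5 Discussion and Recommendations

Our results give an inferential reason for using half of the data. With half-samples, ranks of the scores can be read almost directly as confidence levels, whatever the shape of the sampling distribution. Larger fractions remain valid after calibration, but the resampling size grows quickly.

For the median score, we recommend the range of 39 half-sample scores, or the 2.49% and 97.51% percentiles when many fits are affordable. In a comparison of two algorithms, this tests whether one of them wins in more than half of all independent replications of size $m$. For the generalization error itself, we recommend (4).

Both training and testing must take place inside the subsample. If the other half is used for testing, the score depends on all the data. For example, the sum of the means of the two halves does not vary across splits at all.

There are four limitations.

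- The inference concerns a training size $n_1<m$, and not $n$.
- The statistic $\Delta$ can be approximated from the resampling output, but its expectation cannot be certified from one sample, as Example 2 shows.
- We have not optimized the exponent $1/10$ or the constants. The bounds establish uniform asymptotic validity and are not numerical guarantees for small samples.
- We do not know whether $c$ in (4) can be lowered to $z_\alpha$.

## Appendix A: Three useful lemmas

Put $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is concave and symmetric about $1/2$. It satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$. For $0<\epsilon<1/2$ and $v\in[\epsilon,1-\epsilon]$,
$$I(v)\ge\tfrac23\epsilon,\qquad|\Phi^{-1}(v)|/I(v)\le1/\epsilon.\tag{5}$$
The first bound follows from concavity and $2\varphi(0)>2/3$. The second follows from $\Phi(-x)\le\varphi(x)/x$ for $x>0$.

We use the following case of the $L^1$ combinatorial central limit theorem (Goldstein 2007). Let $a\in\mathbb R^n$ be nonzero with $\sum_i a_i=0$, and let $W$ be $\sum_{i\in S}a_i$ divided by its standard deviation. Then, with an absolute constant $C_0$,
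$$W_1(W,G)\le\frac{C_0}{\sqrt{\theta(1-\theta)}}\cdot\frac{\sum_i|a_i|^3}{(\sum_ia_i^2)^{3/2}}.\tag{6}$$

The first bound in Lemma 1 is the stability of subsample averages found by Soloff et al. (2024). The second adapts the level-one argument for Boolean functions (O'Donnell 2014, Ch. 5).

**Lemma 1.** For every kernel and every data set, the vector $D=(D_1,\dots,D_n)$ satisfies
$$\|D\|\le\ell,\qquad\|D\|^2\le\ell^2I(U)^2+C\Delta.$$

*Proof.* Put $\xi_i=\mathbf 1\{i\in S\}$. From $U_{(i)}=\mathbb E_S[f(1-\xi_i)]/(1-\theta)$ we obtain
$$D_i=\frac{\mathbb E_S[f(\xi_i-\theta)]}{1-\theta},\qquad\sum_iD_i=0.$$
Suppose $D\ne0$. The sum $\sum_{i\in S}D_i$ has mean zero and variance $\theta(1-\theta)\frac n{n-1}\|D\|^2$. Its inner product with $f$ is $(1-\theta)\|D\|^2$. If $W$ is its standardized version, then
$$d:=\sqrt{1-1/n}\,\|D\|=\ell\,\mathbb E_S[fW].$$
The Cauchy–Schwarz inequality gives $\mathbb E_S[fW]\le1/2$, and hence the first bound.

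Among $[0,1]$-valued variables with mean $U$, the inner product with $G$ is largest for $\mathbf 1\{G>z_U\}$, where it equals $I(U)$. Couple $W$ optimally with $G$ and use (6). This gives
$$d\le\ell I(U)+C\Delta/\|D\|.$$
Multiply by $d$ and use $\ell I(U)d\le\{\ell^2I(U)^2+d^2\}/2$ to get $d^2\le\ell^2I(U)^2+C\Delta$. Finally, $\|D\|^2-d^2=\|D\|^2/n\le\Delta^2\le\Delta$. ∎

The next lemma is an approximate form of the inequality of Bobkov (1997), valid on any product space. The induction is his. Carrying third moments through such an induction is an idea used by De et al. (2016).

**Lemma 2.** Let $g,g_1,\dots,g_n$ be functions of independent variables $Z_1,\dots,Z_n$, with values in $[\epsilon,1-\epsilon]$. Suppose that $g_i$ does not depend on $Z_i$. Then
$$I(\mathbb Eg)\le\mathbb E\Big\{I(g)^2+\sum_i(g-g_i)^2\Big\}^{1/2}+\epsilon^{-2}\sum_i\mathbb E|g-g_i|^3.$$

*Proof.* For $a,b\in[\epsilon,1-\epsilon]$, put $L=I(b)+I'(b)(a-b)$. By concavity and (5), $L\ge I(a)\ge2\epsilon/3$.

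We have $(I^2)''=2(I')^2-2$ and $|(I^2)'''|=4|\Phi^{-1}|/I\le4/\epsilon$. Taylor's formula at $b$ gives
$$I(a)^2+(a-b)^2\ge L^2-\frac{2}{3\epsilon}|a-b|^3.$$
If $x,y\ge0$ and $x^2\ge L^2-y$, then $x\ge L-y/L$. Therefore
$$\{I(a)^2+(a-b)^2\}^{1/2}\ge L-\epsilon^{-2}|a-b|^3.$$
Now let $a$ be random and $b$ constant. Concavity gives $\mathbb EL\ge I(\mathbb Ea)$, so
$$\mathbb E\{I(a)^2+(a-b)^2\}^{1/2}\ge I(\mathbb Ea)-\epsilon^{-2}\mathbb E|a-b|^3.\tag{7}$$

Let $\mathbb E_k$ denote conditional expectation given $Z_1,\dots,Z_k$. Put $d_i=g-g_i$ and
$$A_k=\Big\{I(\mathbb E_kg)^2+\sum_{i\le k}(\mathbb E_kd_i)^2\Big\}^{1/2}.$$
Take $a=\mathbb E_kg$ and $b=\mathbb E_kg_k=\mathbb E_{k-1}g_k$, so that $a-b=\mathbb E_kd_k$. Jensen's inequality for the Euclidean norm gives
$$\mathbb E_{k-1}A_k\ge\Big[\Big(\mathbb E_{k-1}\{I(a)^2+(a-b)^2\}^{1/2}\Big)^2+\sum_{i<k}(\mathbb E_{k-1}d_i)^2\Big]^{1/2}.$$
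The map $x\mapsto(x^2+y^2)^{1/2}$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. Applying (7) conditionally, and then Jensen's inequality to the cube, we get
$$\mathbb E_{k-1}A_k\ge A_{k-1}-\epsilon^{-2}\mathbb E_{k-1}|d_k|^3.$$
Take expectations and sum over $k$. ∎

**Lemma 3.** Let $c=\sqrt2z_{\alpha^2}-z_\alpha$, and let $G_\alpha$ have the law of $G$ given $G\le-z_\alpha$. There is $c_0<c$ such that every nondecreasing $\ell$-Lipschitz $\psi$ satisfies
$$\mathbb E\,H_{c_0}\big(\Phi(\psi(G_\alpha))\big)\ge\mathbb E\,\Phi(\psi(G)).$$

*Proof.* Write $z=z_\alpha$. Let $O_y$ have the law of $y-G$ given $G\le y$. We take $O_y$ and $G_\alpha$ independent of $G'$. Since $\Phi$ is log-concave, $\mathbb P(O_y>x)=\Phi(y-x)/\Phi(y)$ is nondecreasing in $y$ for $x\ge0$.

Put $R(x)=\mathbb P(G'-O_{-z}\le x)=\mathbb E\,\Phi(x+O_{-z})$. Concavity of $I$ gives $R'\le I(R)$, so $\Phi^{-1}\circ R$ is 1-Lipschitz. Moreover,
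$$R(-c)=\alpha^{-1}\mathbb P(G\le-z,\ G+G'\le-z-c)<\alpha^{-1}\Phi\big(-(z+c)/\sqrt2\big)=\alpha.$$
Choose $c_0<c$ with $R(-c_0)\le\alpha$, and put $Y=G_\alpha+(G'+c_0)_+$.

For $y\le-z$,
$$\mathbb P(Y\le y)=\alpha^{-1}\Phi(y)\,\mathbb P(G'-O_y\le-c_0)\le\alpha^{-1}\Phi(y)R(-c_0)\le\Phi(y).$$
For $y>-z$, the Lipschitz property gives
$$\mathbb P(Y\le y)\le R(y+z-c_0)\le\Phi(y).$$
Thus $Y$ is stochastically larger than $G$. Since $\psi(G_\alpha)+\ell(G'+c_0)_+\ge\psi(Y)$, the claim follows from (1). ∎

## Appendix B: Proofs

**Proof of Theorem 1.** Write $\iota=\iota(f)$. If $\iota=0$, the Efron–Stein inequality shows that $U$ is constant, and a constant $\psi$ works. A constant $\psi$ also works, with $C$ large, when $\iota$ is bounded away from zero. We may therefore assume that $\epsilon=\iota^{1/9}$ is positive and small.

Replace $f$ by $\epsilon+(1-2\epsilon)f$. This moves $U$ by at most $\epsilon$ and does not increase $\Delta$. Now $U$ and every $U_{(i)}$ lie in $[\epsilon,1-\epsilon]$.

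*Step 1: a differential inequality.* Let $\Lambda$ be the distribution function of $\Phi^{-1}(U)+\epsilon G'$. Fix $t$, and set
$$\chi(v)=\Phi\Big(\frac{t-\Phi^{-1}(v)}\epsilon\Big),\qquad g=\chi(U),\qquad g_i=\chi(U_{(i)}).$$
Then $\Lambda(t)=\mathbb Eg$ and $\Lambda'(t)=\epsilon^{-1}\mathbb EI(g)>0$.

With $x=\Phi^{-1}(v)$ and $y=(t-x)/\epsilon$,
$$\chi'(v)=-\frac{I(\chi(v))}{\epsilon I(v)},\qquad\chi''(v)=-\frac{\varphi(y)\,(y/\epsilon+x)}{\epsilon I(v)^2}.$$
By (5), $|\chi'|\le C\epsilon^{-2}$ and $|\chi''|\le C\epsilon^{-4}$ on $[\epsilon,1-\epsilon]$, uniformly in $t$. Taylor's formula gives
$$|g-g_i|\le|\chi'(U)|\,|D_i|+C\epsilon^{-4}\Delta|D_i|.$$
Lemma 1 and (5) give $\|D\|\le\ell$ and $\|D\|\le\ell I(U)+C\Delta/\epsilon$. Consequently,
$$\Big\{\sum_i(g-g_i)^2\Big\}^{1/2}\le\frac\ell\epsilon I(g)+C\epsilon^{-4}\Delta.$$
The bound on $\chi'$ also gives $\sum_i|g-g_i|^3\le C\epsilon^{-6}\Delta$.

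Apply Lemma 2 to $\epsilon+(1-2\epsilon)g$ and $\epsilon+(1-2\epsilon)g_i$. By concavity and symmetry, every $v\in[0,1]$ satisfies
$$I(v)\le I(\epsilon+(1-2\epsilon)v)\le I(v)+I(\epsilon).$$
Using $(a^2+b^2)^{1/2}\le a+b$, we obtain
$$I(\mathbb Eg)\le(1+\ell/\epsilon)\,\mathbb EI(g)+I(\epsilon)+C\epsilon^{-8}\iota.$$
Since $\iota=\epsilon^9$ and $I(\epsilon)\le C\epsilon\sqrt{\log(1/\epsilon)}$, this yields, for all $t$,
$$I(\Lambda(t))\le(\ell+\epsilon)\Lambda'(t)+\varrho,\qquad\varrho=C\epsilon\sqrt{\log(1/\epsilon)}.\tag{8}$$

*Step 2: construction of $\psi$.* Put $\psi_0=\Lambda^{-1}\circ\Phi$. Then $\psi_0(G)$ has distribution function $\Lambda$, so $W_1(U,\Phi(\psi_0(G)))\le\epsilon$.

Define $x_*>0$ by $\varphi(x_*)=2\varrho$. Then $x_*\le C\sqrt{\log(1/\epsilon)}$. For $|x|\le x_*$, inequality (8) at $t=\psi_0(x)$ gives
$$\psi_0'(x)=\frac{\varphi(x)}{\Lambda'(\psi_0(x))}\le\frac{(\ell+\epsilon)\varphi(x)}{\varphi(x)-\varrho}\le\ell+\frac{C\varrho}{\varphi(x)}.$$
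Let
$$\psi_1(x)=\psi_0(0)+\int_0^x\min\{\ell,\psi_0'(y)\}\,dy.$$
This function is nondecreasing and $\ell$-Lipschitz. Since $\Phi(-y)\le2\varphi(y)$ for $y\ge0$, Fubini's theorem gives
$$\mathbb E\big|\Phi(\psi_0(G))-\Phi(\psi_1(G))\big|\le2\Phi(-x_*)+C\varrho\int_0^{x_*}\frac{\Phi(-y)}{\varphi(y)}\,dy\le C\varrho(1+x_*).$$
Returning to the original kernel, we have
$$W_1\big(U,\Phi(\psi_1(G))\big)\le C\epsilon\log(1/\epsilon)\le C\iota^{1/10}.$$

Finally, add a constant to $\psi_1$ so that the mean becomes exactly $\mathbb Ef$. This moves $\Phi(\psi_1(G))$ in one direction only. Its $L^1$ change therefore equals the change in its mean, which is at most the distance just bounded. ∎

**Proof of Theorem 4.** By Proposition 1(a) and Fubini's theorem,
$$\int_{-K}^K\iota(\mu+s_nx)\,dx\le2\,\mathbb E\min(K,M/s_n).$$
This proves the last assertion.

For coverage it suffices, by symmetry, to treat $\widehat\mu^+$. The construction is equivariant under changes of location and scale, so take $\mu=0$ and $s_n=1$. Let $A=\{\widehat\mu^+<0\}$, and suppose that $\mathbb P(A)\ge\alpha$ along a subsequence. We shall show that $\mathbb E[\widehat\mu^+\mid A]>0$ eventually, which is impossible.

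Let $\widehat V_t$ be the fraction of scores above $t$, and put $a_t=\mathbb E\widehat V_t=\mathbb P(T>t)$. The scores above $t$ receive total weight $H_c(\widehat V_t)$ in (4). Writing both $\widehat\mu^+$ and $\mathbb ET=0$ as integrals of tail probabilities gives
$$\mathbb E[\widehat\mu^+\mid A]=\int_{\mathbb R}e_t\,dt,\qquad e_t=\mathbb E[H_c(\widehat V_t)\mid A]-a_t.\tag{9}$$

*The tails.* We have $e_t\ge-a_t$. Since $H_c(v)\ge v$, we also have $e_t\ge-(1-a_t)/\alpha$. Use the first bound for $t>K$ and the second for $t<-K$. This gives
$$\int_{|t|>K}e_t\,dt\ge-\alpha^{-1}\mathbb E(|T|-K)_+.\tag{10}$$

*The centre.* If $a_t\in\{0,1\}$, then $e_t=0$. Otherwise apply Theorem 1 to $1-f_t$, which has the same influence as $f_t$. We obtain $\psi_t$ with $\mathbb E\Phi(\psi_t(G))=a_t$ and
$$W_1\big(\widehat V_t,\Phi(\psi_t(G))\big)\le\eta_n(t):=J^{-1/2}+C\iota(t)^{1/10}.$$

On an event of probability at least $\alpha$, the conditional mean of a random variable is at least the average of its quantile function over $(0,\alpha)$. Let $\varpi$ be a bounded, nondecreasing, concave modulus of continuity of $H_c$. Comparing quantile functions, and using Jensen's inequality, gives
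$$\mathbb E[H_c(\widehat V_t)\mid A]\ge\mathbb E\,H_c\big(\Phi(\psi_t(G_\alpha))\big)-\alpha^{-1}\varpi(\eta_n(t)).$$
By Lemma 3,
$$e_t\ge\mathbb E\,(H_c-H_{c_0})\big(\Phi(\psi_t(G_\alpha))\big)-\alpha^{-1}\varpi(\eta_n(t)).\tag{11}$$
The first term is nonnegative. By (B) and bounded convergence, the integral of the second over $[-K,K]$ tends to zero.

*A positive margin.* We have $\mathbb ET_+=\mathbb ET_-=1/2$. By (A), there is $\delta>0$, independent of $n$, such that $\mathbb P(T>1/4)\ge\delta$ and $\mathbb P(T<-1/4)\ge\delta$. Thus $a_t\in[\delta,1-\delta]$ for $|t|\le1/4$.

The mean constraint and the Lipschitz property then bound $|\psi_t(0)|$, uniformly in $n$ and in these $t$. On the event $\{G_\alpha\ge-z_\alpha-1\}$, the variable $\Phi(\psi_t(G_\alpha))$ therefore lies in a fixed compact subset of $(0,1)$. On that subset $H_c-H_{c_0}$ has a positive minimum. So the first term of (11) is at least some $\kappa>0$ for $|t|\le1/4$, where $\kappa$ depends on neither $n$ nor $K$.

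Combining (9)–(11), for $K\ge1$,
$$\mathbb E[\widehat\mu^+\mid A]\ge\kappa/2-\alpha^{-1}\mathbb E(|T|-K)_+-o(1).$$
By (A), we can choose $K$ so that $\alpha^{-1}\mathbb E(|T|-K)_+<\kappa/4$ for every $n$. The right side is then eventually positive, which is the required contradiction. ∎
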